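# Repeated Messages in Redundancy-Free Graph Neural Networks: A Trichotomy for Minor-Closed Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Redundancy-Free Graph Neural Network (RFGNN) passes messages along a forest with one node for each path of length at most $k$. Even for planar graphs on $n$ vertices, this forest can have $\Theta(n^{\lfloor k/2\rfloor+1})$ nodes. We ask how many of its messages are different, and answer for every proper minor-closed class that permits pendant vertices. (1) At fixed height $k\ge3$, the worst case is $\Theta(n^q)$ with $q=\min\{r,\lfloor(k-1)/2\rfloor\}$, where $r$ is read off from one family of minors. (2) RFGNN can be evaluated exactly with $O(n^q)$ operations, and this exponent is optimal under the Strong Exponential Time Hypothesis. (3) As the height grows, the number of messages is polynomial at all heights, or fixed-parameter tractable with exponential dependence on $k$, or $n^{\Theta(k)}$. We characterize each case by minors. In particular, RFGNN of any fixed height takes quadratic time on every fixed surface, and a single virtual node destroys this bound.

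## 1 Introduction

Message passing networks are cheap because their computation trees overlap. The trees are exponentially large, but each level contains only one subtree per vertex, and that subtree is evaluated once. RFGNN, introduced by Chen et al. [1], gives up this regularity. It follows paths instead of walks, so what a vertex sends depends on the route by which it was reached. Its authors name memory consumption as an open problem and suggest sampling. Their experiments use height 3.

Bause et al. [2] observed that RFGNN removes redundant information but leaves redundant computation in place. They quote its cost as $O(n!/(n-k-1)!)$, and obtain a cheaper model by switching to a different family of trees. This leaves a question about the original network: *how redundant is the redundancy-free forest, and what does it cost once every repeated message is computed only once?*

A message depends only on those earlier vertices of its path that a continuation can still run into. Counting messages is therefore a question about how a path can be seen from its own endpoint. We show that three families of minors, one of *fans* and two of *chains*, govern the answer.

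Our contributions are as follows. 1) We find the exact growth exponent of the number of messages, for every fixed height and every proper minor-closed class that permits pendant vertices. 2) We divide these classes into three regimes according to their dependence on the height. 3) We give an exact evaluation algorithm that attains the exponent. 4) We prove a matching conditional lower bound for ReLU networks.

Section 2 fixes notation. Section 3 counts messages, and Section 4 turns the counts into running times. Section 5 discusses earlier work, Section 6 treats familiar graph classes, and Section 7 concludes.

## 2 Preliminaries

Graphs are finite, simple and undirected, with $n$ vertices and $m$ edges. We say *vertex* for the input graph and *node* for the forest. Throughout, $k\ge3$.

**Epath trees and RFGNN.** An *epath* $P=(v_0,\dots,v_j)$ is a path, or a cycle with $v_j=v_0$ and $j\ge3$. In the second case it is *closed*. Its *level* is $j$, its *root* is $v_0$ and its *head* is $v_j$. The nodes of the truncated epath forest $\mathtt{TPF}^k_G$ are the epaths of level at most $k$. The children of $P$ are the nodes $Pw$ that extend it by one vertex, so a closed epath has none. RFGNN computes

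$$\mathbf h_P=\psi^{(j)}\Big(\mathbf x_{v_j},\ \sum_{Pw}\phi^{(j)}(\mathbf e_{v_j,w},\mathbf h_{Pw})\Big)\tag{1}$$

from the leaves upward, and sums the vectors at level 0. Mean aggregation is covered by giving $\phi^{(j)}$ a constant coordinate.

**Graph classes.** A class is *admissible* if it is minor-closed, contains some nonempty graph but not all graphs, and is closed under attaching a pendant vertex.

**Cited results.** Besides Menger's theorem, we use the following.

- **(F1)** Graphs in a proper minor-closed class have acyclic orientations of bounded out-degree. In particular $m=O(n)$ [3].
- **(F2)** Graphs that exclude a fixed planar minor have bounded treewidth [4].
- **(F3)** A family of subsets of an $n$-set that shatters no set of size $d+1$ has at most $\sum_{i\le d}\binom ni$ members [5]. A set $X$ is *shattered* if each of its subsets is the trace $C\cap X$ of a member $C$.
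- **(F4)** Fix a proper minor-closed class and a first-order formula $\chi$. The tuples satisfying $\chi$ can be listed in time linear in $n$ plus their number. Moreover, in time $O(n)$ one can compute unary predicates and unary functions on the vertices over which $\chi$ is equivalent to a fixed quantifier-free formula [6, 7].
- **(F5)** Given $q\ge2$ sets of $t$ vectors in $\{0,1\}^d$, the *orthogonal vectors problem* asks whether one can pick a vector from each set so that their coordinatewise product is zero. Under the Strong Exponential Time Hypothesis (SETH), it has no $O(t^{q-\varepsilon}\mathrm{poly}(d))$ algorithm for any $\varepsilon>0$ [8, 9].

## 3 Repeated Messages and Their Number

We first identify what a message depends on, and then count. All proofs are in the Appendix.

### 3.1 Messages and States in the Forest

**Definition 1** (Message). *The message of a node is its level together with the subtree rooted at it, each node being labelled by its head. Let $\mu_k(G)$ be the number of different messages in $\mathtt{TPF}^k_G$. Let $\mu_k(\mathcal C,n)$ be its maximum over graphs in $\mathcal C$ with at most $n$ vertices.*

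Nodes with the same message get the same vector in (1), whatever the features and weights. With distinct vertex features and injective updates, different messages on one level get different vectors. Thus $\mu_k(G)$ is the number of hidden vectors that the network produces in general.

**Definition 2** (State). *A node $P=(v_0,\dots,v_j)$ is terminal if it is closed or $j=k$. Its state then records that it is terminal, its level and its last directed edge. If $j\le1$, its state is $P$ itself.*

*For any other node, a probe is a path from $v_j$ to an earlier vertex of $P$ with no inner vertex on $P$. A vertex $v_i$ with $1\le i<j$ is a blocker if it ends a probe of length at most $k-j$. The root is visible if it ends a probe of length at most $k-j-1$. The state records the level, the last directed edge, the set of blockers, and the root if it is visible.*

*Let $\sigma_k(G)$ be the number of different states.*

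The root needs one spare step because a closed epath at level $k$ looks like any other leaf.

**Lemma 1.** *The state of a node determines the states of its children, and these can be computed from it in polynomial time. Consequently $\mu_k(G)\le\sigma_k(G)$.*

### 3.2 Fans Determine the Exponent

**Definition 3** (Fan). *The fan $F_{r,t}$ has disjoint layers $X_1,\dots,X_r$ of $t$ vertices each, joints $a_1,\dots,a_{r-1}$, and an apex $z$. The joint $a_i$ is adjacent to all of $X_i\cup X_{i+1}$, and $z$ is adjacent to every layer vertex. The fan number $r(\mathcal C)$ is the supremum of those $r$ for which $F_{r,t}\in\mathcal C$ for all $t$.*

Thus $F_{1,t}$ is a star, $F_{2,t}=K_{2,2t}$, and $F_{3,t}$ contains $K_{3,t}$. A path can choose one vertex from each layer and then move to $z$, where every choice shows up among the children. The next lemma says that nothing else can raise the exponent.

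**Lemma 2.** *If $r\geq 1$ and $G$ has no $F_{r+1,t}$ minor, then $\sigma_k(G)\le k^{O(k)}(n+m)^r$. The constant depends only on $r$ and $t$.*

The height imposes a second limit.

**Lemma 3.** *In a fixed proper minor-closed class, $\sigma_k(G)\le2^{O(k)}n^{\lfloor(k-1)/2\rfloor}$.*

**Lemma 4.** *(a) Let $q\ge2$ and $k\ge2q+1$. Attach a pendant vertex to each vertex of the first layer of $F_{q,t}$. The resulting graph has at least $t^q$ messages.*

*(b) For large $k$ and $n\ge k^2$, some planar graph on at most $n$ vertices has $k^{\Omega(k)}n^2$ messages.*

**Theorem 1.** *Let $\mathcal C$ be admissible and put*

$$q=\min\Big\{r(\mathcal C),\Big\lfloor\frac{k-1}2\Big\rfloor\Big\}.$$

*Then $\mu_k(G)\le\sigma_k(G)\le k^{O(k)}n^q$ for all $G\in\mathcal C$. For each fixed $k$, we have $\mu_k(\mathcal C,n)=\Theta(n^q)$.*

By Lemma 4(b), the factor $k^{O(k)}$ is needed already for planar graphs.

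### 3.3 Chains Determine the Dependence on the Height

We next ask when truncation is unnecessary altogether.

**Definition 4** (Chains). *The graph $D_s$ consists of a path $a_0\cdots a_s$, a vertex $z$, and vertices $x_1,\dots,x_s$, where $x_i$ is adjacent to $a_{i-1}$, $a_i$ and $z$. The graph $W_s$ consists of disjoint pairs $Z_0,\dots,Z_s$, with all four edges between consecutive pairs. A class has long chains if it contains every $D_s$ or every $W_s$.*

**Lemma 5.** *For $k\ge2s+1$, both $D_s$ and $W_s$ have at least $2^{s-1}$ messages.*

The converse rests on a statement of pure graph theory. A *region* of $G$ is the vertex set of a component of $G-V(P)$, for some path $P$.

**Lemma 6.** *For every $s$ there is a $c$ such that connected graphs with neither a $D_s$ minor nor a $W_s$ minor have $O(n^c)$ regions.*

**Theorem 2** (Trichotomy). *An admissible class $\mathcal C$ falls into exactly one of three regimes.*

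1. *It has no long chains. Then $\mu_k(G)\le\sigma_k(G)\le n^{O(1)}$ for $G\in\mathcal C$, uniformly in $k$.*
2. *It has long chains and $r(\mathcal C)<\infty$. Then $2^{\Omega(k)}\le\mu_k(\mathcal C,n)\le k^{O(k)}n^{r(\mathcal C)}$ for $n>k$.*
3. *It has $r(\mathcal C)=\infty$. Then $\mu_k(\mathcal C,n)=\Theta(n^{\lfloor(k-1)/2\rfloor})$ for each fixed $k$.*

## 4 Evaluating RFGNN with Shared Messages

The counts in Section 3 are useful only if equal messages can be recognized without building the forest. States make this possible.

### 4.1 The Evaluation Procedure

Evaluate (1) recursively on states, using Lemma 1 to generate children and storing each result. This calls $\psi$ once per state and takes $\sigma_k(G)\,n^{O(1)}$ operations. Here an operation is a step of a random access machine, an exact vector addition or subtraction, or a call to $\psi$ or $\phi$. The output is the same function of the features and weights as before, so expressive power and gradients are unchanged.

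**Corollary 1.** *On an admissible class without long chains, RFGNN of unrestricted height can be evaluated with polynomially many operations.*

A state may have $\Omega(n)$ children, so this procedure does not yet attain the exponent of Theorem 1. For that, the sums must be shared as well.

**Theorem 3.** *For fixed admissible $\mathcal C$ and fixed $k$, RFGNN can be evaluated on $\mathcal C$ with $O(n^q)$ operations, where $q$ is as in Theorem 1.*

### 4.2 Optimality

An algorithm might conceivably obtain the output without forming the hidden vectors. Under SETH, this cannot lower the exponent.

**Theorem 4.** *Fix admissible $\mathcal C$ and $k$ with $q\ge2$, and let $\varepsilon>0$. The input is a graph in $\mathcal C$ with $O(\log n)$-bit integer features, and a height-$k$ RFGNN whose updates are ReLU networks of total description size $L$. Unless SETH fails, its output cannot be computed in time $O(n^{q-\varepsilon}\mathrm{poly}(L))$.*

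The proof uses a side effect of removing redundancy. Although messages only move toward the root, a node can learn about its ancestors from the terms that are missing from its sum.

**Limitations.** The constant in Theorem 3 comes from (F4) and can be enormous. We do not optimize the degree of the polynomial in regime 1. In regime 2 we settle the dependence on $k$ for classes containing the planar graphs. For the others, it lies between $2^{\Omega(k)}$ and $k^{O(k)}$.

## 5 Related Work

**Path-based networks.** Without closed epaths, the trees of [1] are Godsil's path trees [10], which also appear in Path Neural Networks [11]. Bause et al. [2] merge equal subtrees into a directed acyclic graph and bound its size for unfolding trees and neighborhood trees. Our $\mu_k$ applies their idea, level by level, to epath trees. We know of no earlier classification of this quantity. Caching on the part of the past that affects the future is a standard principle in search [12].

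**Subgraph counts in sparse classes.** Eppstein [13] and Huynh and Wood [14] study the maximum number of copies of a fixed graph in sparse classes. Such results give the size of the unmerged forest. Our fans use their device of duplicating small pieces, with an apex added to make the pieces visible. Lemma 3 uses the familiar method of counting through bounded out-degree, which goes back to work on arboricity [15].

**Unavoidable minors.** Up to their ends, $D_s$ and $W_s$ are two of the four families that Fiorini et al. [16] found unavoidable in graphs of large $\ell_\infty$-dimension. Their theorem concerns a different parameter, and we do not use it. Making a long decomposition uniform, as we do for Lemma 6, is a standard technique [17].

## 6 Examples

We report no experiments. Table 1 evaluates the theorems on familiar classes. Its third column follows from [14], together with the bound on cycles in Appendix A.3.

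Table 1: Worst-case counts at fixed height $k\ge5$.

| Class | Fan number | Nodes of the forest | Messages and operations | Regime |
|---|---|---|---|---|
| Forests, outerplanar graphs | 1 | $\Theta(n^2)$ | $\Theta(n)$ | 1 |
| Treewidth at most 2 | 2 | $\Theta(n^{\lfloor k/2\rfloor+1})$ | $\Theta(n^2)$ | 1 |
| Planar graphs, any fixed surface | 2 | $\Theta(n^{\lfloor k/2\rfloor+1})$ | $\Theta(n^2)$ | 2 |
| Treewidth at most 3, planar plus one vertex | $\infty$ | $\Theta(n^{\lfloor k/2\rfloor+1})$ | $\Theta(n^{\lfloor(k-1)/2\rfloor})$ | 3 |

To check the fan numbers, note that outerplanar graphs exclude $K_{2,3}$. The classes in the two middle rows contain every $K_{2,t}$ and exclude some $K_{3,t}$. The graph $F_{r,t}-z$ is planar and has treewidth at most 2, which gives the last row. For the regimes, $D_3$ and $W_3$ have $K_4$ minors, while every $D_s$ is planar.

The proof of Lemma 4(a) still works if $z$ is joined to every vertex. Hence adding a virtual node to planar inputs raises the exponent from 2 to $\lfloor(k-1)/2\rfloor$.

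## 7 Conclusions

On many sparse graphs, the redundancy-free forest consists almost entirely of repeated messages. Fans determine the exponent of what remains, and chains determine whether truncation is needed. For planar graphs at fixed height, and for graphs of treewidth two at every height, sharing messages removes the blow-up in memory without sampling or changing the model.

## Appendix: Proofs

Call a node *ordinary* if it is not terminal and has level at least 2. The other nodes have at most $n+2km$ states in total. The *retained* vertices of an ordinary node are its blockers and, if visible, its root.

### A.1 Proof of Lemma 1

Only ordinary nodes $P=(v_0,\dots,v_j)$ need an argument. Consider a path of length at most $k-j$ starting at $v_j$. If it has an inner vertex on $P$, then the first such vertex ends a probe of length at most $k-j-1$, and so is retained. Hence the inner vertices of such a path avoid $P$ exactly when they avoid the retained vertices.

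A neighbor $w$ of $v_j$ gives a child exactly when it is not a blocker. That child is terminal exactly when $j=k-1$ or $w$ is the visible root.

Suppose that $Pw$ is not terminal. Prepending $v_j$ to a probe of $Pw$ that does not end at $v_j$ gives a probe of $P$. So the blockers of $Pw$ are $v_j$ and those blockers of $P$ reached by a path $v_j,w,\dots$ of length at most $k-j$ with no retained inner vertex. Likewise, the root is visible for $Pw$ exactly when it is visible for $P$ and is reached by such a path of length at most $k-j-1$. Breadth-first search decides both conditions.

By induction from the leaves, the state determines the message. ∎

### A.2 Proof of Lemma 2

We encode the state of an ordinary node $P=(v_0,\dots,v_j)$. Put $v=v_j$, $K_P=\{v_0,\dots,v_{j-1}\}$ and $M=6rtk^2$. Let $v_{-1}$ be a formal symbol, regarded as adjacent to every vertex.

Let $K\subseteq K_P$ and $-1\le p<p'\le j-1$. A *detour for $[p,p']$ outside $K$* is a path in $G-K-v$ on at most $k$ vertices such that:

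- its first vertex is adjacent to $v_p$ and its last vertex is adjacent to $v_{p'}$;
- its distance from $v$ in $G-K$ is at most $k$.

Call $[p,p']$ *thick* if it has $M$ disjoint detours outside $K_P$.

**Step 1: there are no $r$ thick intervals with disjoint interiors.** Suppose that $[p_1,p_1'],\dots,[p_r,p_r']$ are thick, with $p_i'\le p_{i+1}$. For each $i$, at least $6rtk$ of the disjoint detours have the same distance $d_i\in\{1,\dots,k\}$ from $v$ in $G-K_P$.

Process the intervals in order of nonincreasing $d_i$. For each, pick $2t$ of these detours, one at a time. With each detour pick a *stem*: a shortest path to it from $v$ in $G-K_P$, with the last vertex removed. Fewer than $4rtk$ vertices have been used at any point, so each new detour can be chosen to avoid all earlier detours and stems.

The vertices of a new stem have distance less than $d_i$ from $v$. Every detour picked so far has distance at least $d_i$. Thus no stem meets a picked detour.

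We obtain an $F_{r+1,t}$ minor with the following branch sets.

- The apex is the union of the stems.
- For $i<r$, the joint $a_i$ is the subpath from $v_{p_i'}$ to $v_{p_{i+1}}$. The joint $a_r$ is $v_{p_r'}$.
- For $i\le r$, the layer $X_i$ consists of $t$ picked detours for the $i$-th interval. The layer $X_{r+1}$ consists of the other $t$ for the $r$-th interval.

This contradicts the hypothesis.

**Step 2: recording at most $r$ edges.** We choose unit intervals greedily. Among the thick intervals containing no chosen unit interval, take one with the smallest right end $p'$, and choose $[p'-1,p']$. The thick intervals taken have disjoint interiors. By Step 1, after at most $r-1$ choices every thick interval contains a chosen one.

Record $j$ and $(v_{j-1},v_j)$. For each chosen $[c,c+1]$, record $c$ and $(v_c,v_{c+1})$. The number of possible records is at most

$$2km\,\big(1+k(n+2m)\big)^{r-1}.$$

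**Step 3: the other retained vertices are cheap to record.** At any stage, let $I$ consist of $-1$ and the indices below $j$ of the recorded vertices. Let $K$ be the set of recorded vertices in $K_P$. A *gap* is an interval $[p,p']$ between consecutive elements of $I$ with $p'\ge p+2$. A gap contains no chosen unit interval, so it is not thick.

Suppose that some retained vertex is unrecorded. Its index lies inside a gap $[p,p']$. Its probe shows that $v_{p+1}\cdots v_{p'-1}$ is a detour for this gap outside $K$.

Greedily select disjoint detours for $[p,p']$ outside $K$, until there are $M$ of them or none can be added. For each, select a shortest path to it from $v$ in $G-K$. Break all ties by a fixed ordering of the paths of $G$. Let $Y$ be the set of vertices other than $v$ on the selected detours and paths. Then $|Y|\le2kM$, and $Y$ depends only on the record and the gap.

The set $Y$ contains a vertex of $K_P\setminus K$. If fewer than $M$ detours were selected, this follows from maximality, because $v_{p+1}\cdots v_{p'-1}$ must meet one of them. If $M$ were selected and $Y$ avoided $K_P$, they would be detours outside $K_P$, and the gap would be thick.

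Record such a vertex by naming the gap, the element of $Y$ and its index on $P$. There are at most $2k^3M$ options. After at most $k$ repetitions, every retained vertex is recorded. At most $2^k$ further options specify which recorded vertices are retained, and this determines the state. Therefore

$$\sigma_k(G)\le n+2km+2km\big(1+k(n+2m)\big)^{r-1}(1+2k^3M)^k\,2^k.\qquad∎$$

### A.3 Proof of Lemma 3

Orient $G$ as in (F1). In a path or cycle on $\ell$ vertices, every vertex is reachable from a source of that subgraph. Given the directions of its edges and its sources, there are $2^{O(\ell)}$ choices for the rest. No two sources are consecutive. Hence $G$ has at most $2^{O(\ell)}n^{\lceil\ell/2\rceil}$ such paths and $2^{O(\ell)}n^{\lfloor\ell/2\rfloor}$ such cycles.

For $k=3$, the state of an ordinary node is determined by its last edge. For $k\ge4$, we claim that its retained vertices and last edge lie on a path with at most $k-2$ vertices or on a cycle with $k-1$ vertices.

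- If $j\le k-3$, take $P$.
- If $j=k-2$, the root is visible only if it is adjacent to $v_j$. In that case take the cycle through $v_0,\dots,v_j$. Otherwise take the path $v_1\cdots v_j$.
- If $j=k-1$, the root is not visible, and $v_1$ is a blocker only if it is adjacent to $v_j$. In that case take the cycle through $v_1,\dots,v_j$. Otherwise take the path $v_2\cdots v_j$.

Each such path or cycle accounts for $2^{O(k)}$ states, and $\lceil(k-2)/2\rceil=\lfloor(k-1)/2\rfloor$. ∎

### A.4 Proofs of Lemma 4, Theorem 1 and Lemma 5

**Lemma 4(a).** For $x_i\in X_i$, consider the node

$$(x_1,a_1,x_2,\dots,a_{q-1},x_q,z)\tag{2}$$

at level $2q-1\le k-2$. For $i\ge2$, the only vertex of $X_i$ missing from its children is $x_i$. Among its children in $X_1$, the only leaf is $x_1$, since each of the others continues to its pendant vertex. So the message determines $(x_1,\dots,x_q)$. ∎

**Lemma 4(b).** Let $s=\lfloor k/3\rfloor\ge3$, and start from the graph of part (a) with $s+1$ layers. For $1\le i<s$, replace the layer between $a_i$ and $a_{i+1}$ by a path $y_{i,1}\cdots y_{i,s}$. Join all its vertices to $a_i$ and $a_{i+1}$, but only $y_{i,1}$ to $z$. The graph has $3t+s^2+1$ vertices. It is planar: put the joints on a horizontal line, the new paths vertically between them, and $z$ above.

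Consider the nodes

$$(x,a_1,y_{1,c_1},a_2,\dots,y_{s-1,c_{s-1}},a_s,x',z)$$

at level $2s+1$. As in (a), the message determines $x$ and $x'$. The vertices of the $i$-th new path that occur in the subtree are exactly $y_{i,1},\dots,y_{i,c_i-1}$, so the message also determines $c_i$. This gives $t^2s^{s-1}$ messages, and $n\ge k^2$ allows $t=\Omega(n)$. ∎

**Theorem 1.** An admissible class contains all stars, so $r(\mathcal C)\ge1$. If $q=r(\mathcal C)$, then $\mathcal C$ excludes some $F_{q+1,t}$, and Lemma 2 with (F1) gives the upper bound. Otherwise Lemma 3 gives it. The lower bound comes from Lemma 4(a) if $q\ge2$, and from the $n$ roots if $q=1$. ∎

**Lemma 5.** In $D_s$, go from $a_0$ to $a_{s-1}$ through any subset of $x_1,\dots,x_{s-1}$, and continue to $x_s$ and $z$. This node has level at most $2s$, and its children are the unused $x_i$.

In $W_s$, visit one vertex from each of $Z_0,\dots,Z_s$, and then the other vertex of $Z_{s-1}$. For $1\le i\le s-1$, the subtree of this node contains the vertex of $Z_i$ that was skipped on the way out, and not the one that was chosen.

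In both cases the message determines $s-1$ independent binary choices. ∎

### A.5 Proof of Lemma 6

Since $D_s$ is planar, (F2) gives a tree decomposition of $G$ with bags of size at most $w=w(s)$. In this proof, *bounded* means bounded in terms of $s$. By (F3), it suffices to bound the size of a set $X$ shattered by regions. Suppose that $X$ is very large. We will find $N$ of its vertices, with $N$ as large as we wish, on which the regions have only $N^{O(1)}$ traces. This is a contradiction.

**Step 1: if $|S|\le w$, then only boundedly many components of $G-S$ meet $X$.** Take $N$ vertices of $X$ in different components, and let $C$ be a region of a path $P$. If $C\cap S=\emptyset$, then $C$ contains at most one of them. Otherwise, a component missed by $P$ lies in $C$ if it has a neighbor in $C\cap S$, and is disjoint from $C$ if not. The path meets at most $w+1$ components. So there are at most $N+1+2^w(N+1)^{w+1}$ traces. Shattering now bounds $N$ by some $c_1$.

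**Step 2: a long strip.** A *separation* is a pair $(L,R)$ of sets covering $V(G)$, with no edge between $L\setminus R$ and $R\setminus L$. Consider separations $(L_i,R_i)$ for $0\le i\le N$, with $L_i$ increasing, $R_i$ decreasing, and separators $S_i=L_i\cap R_i$ of size at most $w$. Write $H[i,i']=G[R_i\cap L_{i'}]$ and $H=H[0,N]$. The graphs $H[i-1,i]$ are the *cells*. The sequence is a *strip of length $N$* if each cell contains a vertex of $X$ outside $S_{i-1}\cup S_i$. Every subsequence of a strip is a strip.

Root the tree decomposition. Let $Y_\tau$ be the set of vertices that occur only in bags of the subtree at $\tau$. For each child $\tau'$, the set $Y_{\tau'}$ is a union of components of $G$ minus the bag of $\tau$. These sets are disjoint and cover all but at most $w$ vertices of $Y_\tau$. By Step 1, some child satisfies

$$|X\cap Y_{\tau'}|\ge(|X\cap Y_\tau|-w)/c_1.$$

Descend through such children to a leaf, where the count is at most $w$. If $X$ is large enough, we pass sets $Y_0\supseteq\dots\supseteq Y_N$ with $|X\cap(Y_{i-1}\setminus Y_i)|>w$ for all $i$. Each has at most $w$ neighbors. Let $L_i$ be the complement of $Y_i$, and let $R_i$ be $Y_i$ together with its neighbors. This is a strip of any desired length.

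**Step 3: making the strip uniform.** Suppose that a property of $H[i,i']$ persists when $[i,i']$ is enlarged. Divide a strip of length $N^2$ into $N$ groups of $N$ consecutive cells. Either some group lacks the property, and we keep only that group, or every group has it, and we merge each group into one cell. So we can arrange that the property holds in every cell or fails in $H$. Both outcomes survive passing to subsequences. We apply this *thinning* a bounded number of times, so the final strip is still arbitrarily long.

*Rails.* Let $w'$ be the largest separator size. Thin by the property that $H[i,i']$ has no $w'$ disjoint paths from $S_i$ to $S_{i'}$. If every cell has this property, Menger's theorem gives a separation of order less than $w'$ between each two consecutive separations. Taking the new separations from every second cell gives a strip with smaller $w'$, and we repeat.

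Eventually $H$ contains $w'$ disjoint paths from $S_0$ to $S_N$, which we call *rails*. Each rail meets each $S_i$ exactly once, and the rails cover every $S_i$.

For each rail, thin by the property that its vertices in $S_i$ and $S_{i'}$ differ. Now every rail is either a single vertex, called a *hub*, or is *long* and meets the separators in distinct vertices. Nonconsecutive cells share only hubs.

*Links.* A *link* is a path in $H$ between two different rails with no inner vertex on a rail. Thin so that each pair of rails is linked in every cell or nowhere in $H$.

*Bypasses.* Let $A$ be a long rail and $Z$ another rail. A *bypass* in $H[i,i']$ consists of a path $A'$ with the same ends as the part of $A$ in $H[i,i']$, and a connected set $Q$, such that:

- $A'$, $Q$ and $Z$ are pairwise disjoint, and $A'\cup Q$ contains no hub;
- $Q$ has at least two neighbors on $A'$ and at least one on $Z$.

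Suppose that every cell has a bypass for $(A,Z)$. Reroute $A$ in $s$ nonconsecutive cells, and contract $Z$ and the sets $Q$. This gives a $D_s$ minor. So, after thinning, $H$ has no bypass.

*Crossings.* A *crossing* consists of two disjoint links between two long rails whose ends occur in opposite orders on the two rails. Suppose that every cell has one for the same two rails. Take crossings in $s$ nonconsecutive cells. At each crossing, mark an edge of each rail between its two link ends. Contract the unmarked edges of the two rails, and shorten the links to edges. This gives a $W_s$ minor. So, after thinning, $H$ has no crossing.

**Step 4: the structure of $H$.** A *foot* is a vertex of a long rail that ends a link or lies in some $S_i$. Let $U$ be the set of feet and hubs. A *piece* is a component of $H-U$. Since $U$ contains every separator, a piece lies in one cell and is a component of $G-U$.

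**(a)** *A long rail $B$ that is linked to a long rail $A$ is linked to no third rail $Z$.*

Otherwise, take links from $B$ to $A$ in cells 1 and 3, and a link from $B$ to $Z$. Then $B$ and the inner vertices of these links form the set $Q$ of a bypass with $A'=A$.

**(b)** *If a path $J$ in $H$ has both ends on a long rail $A$ and no inner vertex on a rail, then no foot lies strictly between its ends.*

Such a foot cannot lie in $S_i$, since $J$ would then have an inner vertex in $S_i$. So it ends a link $\Lambda$ to a rail $Z$. If $\Lambda$ and $J$ share an inner vertex, their inner vertices form the set $Q$ of a bypass with $A'=A$. If not, reroute $A$ along $J$. The abandoned part of $A$ and the inner vertices of $\Lambda$ then form $Q$. Both cases are impossible.

**(c)** *The neighbors of a piece lie among two consecutive feet of one rail, or are one foot on each of two linked long rails, or consist of hubs and at most one foot.*

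Let $K$ be a component of $H$ minus the rails. Suppose that $K$ has neighbors on a long rail $A$ and on another rail. Then it has only one neighbor on $A$, because there is no bypass, and this neighbor is a foot. So $K$ is a piece, and by (a) it is of the second or third kind. If all neighbors of $K$ are hubs, it is a piece of the third kind.

Otherwise, by (b), the neighbors of $K$ lie on the closed stretch between two consecutive feet of one rail. An inner vertex of this stretch ends no link. By (b), it is adjacent only to vertices of the stretch and to such components $K$. So all remaining pieces are of the first kind.

Call two vertices of $U$ *joined* if a path in $H$ connects them with no inner vertex in $U$. By (b) and (c), a foot is joined only to the feet consecutive with it and to the other ends of its links.

**Step 5: along each long rail, membership of the feet in a region changes boundedly often.** Let $C$ be a region of a path $P$, and let $A$ be a long rail.

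First suppose that $A$ is linked to no long rail. Deleting $S_0\cup S_N$, which contains the hubs, splits $P$ into at most $2w+1$ subpaths. By Step 4, the feet of $A$ on any one subpath are consecutive on $A$. Allowing for the two ends of $A$, the feet on $P$ form at most $2w+3$ intervals.

Let $f\in C$ and $f'\notin C$ be consecutive feet. If $f'\in P$, the change occurs at an end of one of these intervals. Otherwise $P$ meets $A$ strictly between $f$ and $f'$ while avoiding both. Then $P$ lies within one piece, which can happen for at most one pair. So there are at most $4w+7$ changes.

Now suppose that $A$ is linked to a long rail $Z$. By (a), neither is linked to anything else. Let $\Gamma$ be the graph on their feet whose edges are the joined pairs. Two links with ends in strictly opposite orders would give a bypass if they met, and a crossing otherwise. Hence $\Gamma$ has a plane drawing between two parallel lines that carry $A$ and $Z$.

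Color the vertices of $G$ by membership in $C$. Both color classes are connected, since $G$ is connected and every component of $G-V(P)$ has a neighbor on $P$. Consider a monochromatic component of $\Gamma$ that contains none of the four rail ends. Along a monochromatic path of $G$ starting in it, each successive vertex of $U$ is again in that component. So it is the only component of its color. Thus $\Gamma$ has at most six monochromatic components.

By planarity, two disjoint connected subgraphs of $\Gamma$ cannot occur along $A$ in the order $\alpha,\beta,\alpha,\beta$. So each ordered pair of components accounts for at most one change, and there are at most 30 changes.

**Step 6: counting traces.** In each cell, mark one vertex of $X$ outside the separators. A piece contains at most one marked vertex. So a region disjoint from $U$ has one of $N+1$ traces on the marked vertices.

Let $C$ be a region of $P$ that meets $U$. Call a piece *exceptional* if it contains an end of $P$ or a vertex next to a hub on $P$. There are at most $2w+2$ exceptional pieces.

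Any other piece lies in $C$ if it has a neighbor in $C$, and is disjoint from $C$ otherwise. This is clear if $P$ misses the piece. If $P$ meets it, then $P$ enters and leaves through two distinct feet. By (c), these are all its neighbors, so $C$ contains no neighbor of the piece and cannot enter it.

Thus, with at most $2w+2$ exceptions, the membership of each marked vertex is determined by that of the hubs and of at most two feet. These feet do not depend on $P$ or $C$. By Step 5, the resulting set of at most $2N$ feet has $N^{O(1)}$ membership patterns. The hubs contribute a factor of at most $2^w$, and the exceptions a factor of at most $(N+1)^{2w+2}$. So there are $N^{O(1)}<2^N$ traces, as required. ∎

### A.6 Proof of Theorem 2

Contracting one vertex of each inner layer of $F_{s+2,2}$ into a joint gives a graph containing $D_s$. So $r(\mathcal C)=\infty$ implies long chains, and the three cases are exclusive and exhaustive.

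In case 1, some $s$ has $D_s,W_s\notin\mathcal C$. We may treat the components of $G$ separately. For an ordinary node, let $C$ be the region of the path $v_0\cdots v_{j-1}$ that contains $v_j$. The probes are exactly the paths from $v_j$ that leave $C$ for the first time at their last vertex. So the state is determined by $C$, the root, the last edge and the level. All levels are at most $n$. Lemma 6 therefore gives $\sigma_k(G)=O(n^{c+4})$ for every $k$.

In case 2, apply Theorem 1, and Lemma 5 with $s=\lfloor(k-1)/2\rfloor$. Both chains then have $2s+2\le k+1$ vertices. Case 3 is Theorem 1. ∎

### A.7 Proof of Theorem 3

Treat separately each level and each kind of state: level at most 1, terminal, ordinary with visible root, and ordinary without. Represent a state by a tuple of vertices of fixed length, listing the blockers in any order and with repetitions allowed. Each state has boundedly many representations.

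Since $k$ is fixed, the following conditions are first-order:

- $\bar x$ represents the state of some node;
- $\chi(\bar x,\bar y)$: some node with state $\bar x$ has a child with state $\bar y$.

By (F4) and Theorem 1, we can list all representations in time $O(n^q)$. Radix sorting lets us keep one per state.

Suppose that the vectors at level $j+1$ are known. A state $\bar y$ at that level records its last edge, so it determines its summand $g(\bar y)$ in (1). Different children of a node have different states. By Lemma 1, the sum needed at a state $\bar x$ of level $j$ is therefore

$$\sum_{\bar y}[\chi(\bar x,\bar y)]\,g(\bar y),$$

where $\bar y$ ranges over the kept tuples and brackets denote indicators.

Replace $\chi$ by the quantifier-free formula from (F4). An atom involving both $\bar x$ and $\bar y$ is an equality between a term in one variable of $\bar x$ and a term in one variable of $\bar y$. Expand the indicator of the formula as a polynomial in the indicators of its atoms. This gives a fixed integer combination of expressions

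$$[\alpha(\bar x)]\,[\beta(\bar y)]\,[\tau(\bar x)=\tau'(\bar y)],$$

where $\tau$ and $\tau'$ are tuples of terms, possibly empty. Each of $\alpha,\beta,\tau,\tau'$ can be evaluated in constant time.

For each expression, radix sort the states of both levels by the keys $\tau(\bar x)$ and $\tau'(\bar y)$. For each key, add up the vectors $g(\bar y)$ for which $\beta(\bar y)$ holds. Pass the total to each $\bar x$ that has this key and satisfies $\alpha$. This takes $O(n+\sigma_k(G))$ operations. One call to $\psi^{(j)}$ per state completes the level. ∎

### A.8 Proof of Theorem 4

Take an instance of (F5) and the graph of Lemma 4(a). This graph lies in $\mathcal C$ and has $O(t)$ vertices. Assign the vectors of the $i$-th set to the vertices $y\in X_i$ as features $\alpha(y)$. Give $z$ the feature $T=\sum_y\alpha(y)$. Give each vertex a one-hot code for its role, which is one of $X_i$, $a_i$, $z$ and pendant.

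Let every $\phi^{(j)}$ pass on the child's vector, and define the updates as follows.

- At level $2q+1$, output 1, ignoring any deeper levels.
- At level $2q$, a layer vertex $y$ outputs $\alpha(y)$, unless $y\in X_1$ and its incoming sum is 0. In all other cases output the zero vector.
- At level $2q-1$, output 1 if the head is $z$ and every coordinate of $T$ minus the incoming sum is at most $q-1$. Otherwise output 0.
- At a level $j\le2q-2$, output 1 if the head has the role prescribed for position $j$ in (2) and the incoming sum is positive. Otherwise output 0.

All quantities are integers. On integers, $[a\ge b]=\mathrm{ReLU}(a-b+1)-\mathrm{ReLU}(a-b)$. So these updates are computed exactly by ReLU networks of size $\mathrm{poly}(d)$.

At the node (2), the vertices $x_2,\dots,x_q$ give no children, and the closed child $x_1$ outputs zero. Every other layer vertex $y$ contributes $\alpha(y)$. The incoming sum is therefore $T-\sum_i\alpha(x_i)$. The node outputs 1 exactly when no coordinate equals 1 in all of $\alpha(x_1),\dots,\alpha(x_q)$.

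The lower-numbered levels discard every node of level $2q-1$ that is not of the form (2). Hence the output of the network is positive exactly when the instance has a solution. An algorithm with the stated running time would contradict (F5). ∎
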